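\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\RE}{Re}

\begin{document}

\title{Chi-Squared Capacity under Block Inputs:\\
Multiplicative in Rank Two but Not in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi-squared information has been proposed as a logarithm-free substitute for mutual information. We ask whether it shares the property that independent inputs are optimal for independent channel uses. Let $K(T)$ be the supremum of $1+\chi^2(X;Y)$ over the inputs of a finite channel $T$. There are four results. (1) If $T$ has rank at most two, then $K(T\otimes T')=K(T)K(T')$ for every $T'$. (2) For almost every channel with an optimal input on three or more letters, dependent inputs gain a factor exponential in the blocklength. (3) The regularisation of $K$, on an explicit family of channels, determines the Shannon capacity of every graph. With $N$ input letters, $K$ is easy to approximate within $N^{1/2}$ and NP-hard to approximate within $N^{1/2-\varepsilon}$. (4) If all transition probabilities are within relative distance $\eta<1/3$ of an output marginal, dependence raises the per-letter value of $K-1$ by a factor of at most $1+\eta^2/(1-3\eta)$. This holds alongside an arbitrary second channel, and in that generality the order $\eta^2$ is optimal.
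\end{abstract}

\section{Introduction}

The capacity of a discrete memoryless channel (DMC) has a single-letter formula because $C(T)=\max_{\bpi}I(X;Y)$ satisfies
\begin{equation}
 C(T\otimes T')=C(T)+C(T').
 \label{eq:shannon}
\end{equation}
Tavakoli, Nguyen, and Bose~\cite{TNB} replace $I(X;Y)$ by the arithmetic quantity $\chi^2(X;Y)$. For a fixed input they prove
\begin{equation}
 \left|\frac{I(X;Y)}{\chi^2(X;Y)}-\frac12\right|
 \le\frac{\eta}{6}+\frac{\eta^2}{12(1-\eta)^3}
 \label{eq:tnb}
\end{equation}
whenever the transition probabilities $t_{ij}$ and the output marginal $s_j$ satisfy $|t_{ij}/s_j-1|\le\eta<1$.

Does this substitute obey its own version of~\eqref{eq:shannon}? Since $1+\chi^2$ multiplies over independent pairs, the question is whether the \emph{chi-squared capacity}, normalised as $K(T)=\sup_{\bpi}(1+\chi^2(X;Y))$, satisfies
\begin{equation}
 K(T\otimes T')=K(T)K(T').
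 \label{eq:mult}
\end{equation}
We write $K_\infty(T)=\lim_n K(T^{\otimes n})^{1/n}$.

\subsection{Motivation}

The question matters for three reasons.
(i)~\emph{Codewords have dependent letters.} The bound~\eqref{eq:tnb} cannot simply be applied to a long block, whose parameter $\eta$ can be exponentially large.
(ii)~\emph{The input has to be chosen.} A design based on $\chi^2$ requires maximising it, and we should know when this is feasible.
(iii)~\emph{Soft covering.} For $J$ codewords drawn independently from $P_{X^n}$, the expected chi-squared divergence of the induced output from $P_{Y^n}$ is exactly $\chi^2(X^n;Y^n)/J$, by a standard variance calculation (cf.~\cite{Hayashi}). Thus $\log K_\infty$ is the threshold rate for this divergence to vanish for all input processes.

\subsection{Main Contributions}

\textbf{(C1) Multiplicativity in rank two.}
Equation~\eqref{eq:mult} holds if $T$ has rank at most two and $T'$ is arbitrary. This covers all channels with binary input or binary output.

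\textbf{(C2) Generic failure with three letters.}
For almost every $T$ that has an optimal input on at least three letters, $K_\infty(T)>K(T)$. There are open sets of such $3\times3$ channels with arbitrarily small $\eta$.

\textbf{(C3) Zero-error capacity and hardness.}
For each graph $G$ and integer $\lambda\ge1$ we construct a channel with
\(
 \lambda\Theta(G)\le K_\infty\le(\lambda+2)\Theta(G),
\)
where $\Theta$ is the Shannon capacity of a graph. Unless $\mathrm P=\mathrm{NP}$, the best exponent of $N$ in a polynomial-time approximation ratio for $K$ is $1/2$.

\textbf{(C4) A certified block bound.}
If $\eta<1/3$, then for every $T'$,
\[
 \frac{K(T\otimes T')}{K(T')}-1
 \le\Bigl(1+\frac{\eta^2}{1-3\eta}\Bigr)(K(T)-1).
\]
The order $\eta^2$ in this inequality is optimal. The same upper bound holds for $K_\infty(T)-1$, but we do not claim that it is optimal there.

\subsection{Relation to Prior Work}

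The closest additivity theorem concerns Sibson's information~\cite{Sibson}, in which the reference output distribution is optimised. Its maximum over inputs, the R\'enyi capacity, is additive for all channels; see~\cite{Nakiboglu}. That theorem does not apply to $\chi^2(X;Y)$, whose reference is the true output marginal. The chi-squared capacity of binary symmetric-output channels is used in~\cite{RP}, and subadditivity of chi-squared information over several observations is studied in~\cite{AB}. We have not found~\eqref{eq:mult} addressed in the literature.

Related phenomena are known for other functionals. The expurgated exponent single-letterises for binary inputs~\cite{Jelinek}, and its multi-letter form recovers zero-error capacity~\cite{Korn}. Mismatched decoding also contains zero-error capacity~\cite{CN}, and its multi-letter gains are tied to non-concavity~\cite{Scarlett}. The Holevo capacity is NP-hard to compute~\cite{BS}.

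Several of our tools have precedents. Testing a product optimiser by its second variation is familiar from output-entropy problems~\cite{FGR,Local}. Allowing an arbitrary second channel follows the potential capacities of Winter and Yang~\cite{WY}. The proof of (C1) was suggested by the spectral-radius inequalities of Friedland and Karlin~\cite{FK}, although it does not use them. Lemma~\ref{lem:cw} is a known weighted Caro--Wei bound; see~\cite{MS}.

\subsection{Paper Organisation}

Definitions and elementary bounds are in Section~\ref{sec:setup}. We establish (C1) and (C2) in Section~\ref{sec:main}, (C3) in Section~\ref{sec:graph}, and (C4) in Section~\ref{sec:cert}.

\section{Setup and Notation}
\label{sec:setup}

A channel is a row-stochastic $N\times M$ matrix $T=[t_{ij}]$. It is \emph{positive} if all its entries are. We write $t_j$ for its $j$th column and $\iota=\sqrt{-1}$. Primed symbols refer to a second channel $T'$. Logarithms are to base $e$.

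\begin{definition}[Column moments]
For $h\in\mathbb C^N$, put
\[
 s_j(h)\triangleq\sum_i h_it_{ij},\qquad
 u_j(h)\triangleq\sum_i h_it_{ij}^2 .
\]
For a nonnegative vector $\bpi$, put
\[
 F_T(\bpi)\triangleq\sum_j\frac{u_j(\bpi)}{s_j(\bpi)},
 \qquad 0/0\triangleq0 .
\]
We omit the argument $\bpi$ from $s_j$ and $u_j$ when it is clear.
\end{definition}

For a probability vector, $F_T(\bpi)=1+\chi^2(X;Y)$. The function $F$ is invariant under scaling of $\bpi$. It is lower semicontinuous in $(T,\bpi)$, since each term is nonnegative, continuous where $s_j>0$, and zero elsewhere.

\begin{definition}[Chi-squared capacity]
$K(T)\triangleq\sup_{\bpi}F_T(\bpi)$ and $K_\infty(T)\triangleq\sup_nK(T^{\otimes n})^{1/n}$.
\end{definition}

Product inputs give $K(T\otimes T')\ge K(T)K(T')$, so the supremum over $n$ is also a limit. On positive channels, $K$ is attained and is continuous in $T$. Data processing for $f$-divergences gives $K(PTR)\le K(T)$ for stochastic matrices $P$ and $R$.

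\begin{definition}[The class of~\cite{TNB}]
A positive channel lies in $\mathcal T(\eta)$ if $|t_{ij}-s_j|\le\eta s_j$ for all $i,j$, where $s$ is the output marginal of some input distribution.
\end{definition}

\subsection{Classical Bounds}

The exponentials of the R\'enyi capacities of orders $2$ and $\infty$ are
\[
 S(T)\triangleq\max_{\bpi}\Bigl(\sum_j\sqrt{u_j}\Bigr)^2,\qquad
 L(T)\triangleq\sum_j\max_it_{ij},
\]
where $\bpi$ ranges over probability vectors. Computing $\sqrt S$ is a concave maximisation.

\begin{proposition}[Sandwich]
\label{prop:sandwich}
For every channel,
\[
 1\le S\le K\le K_\infty\le L\le\sqrt{NS}.
\]
If $T$ is positive and $\bpi^*$ attains $S$, then the distribution $\sigma_j=\sqrt{u_j(\bpi^*)/S}$ satisfies
\begin{equation}
 \sum_jt_{ij}^2/\sigma_j\le S\quad\text{for all }i.
 \label{eq:centre}
\end{equation}
\end{proposition}

\begin{proof}
A point mass gives $S\ge1$. Cauchy--Schwarz gives $(\sum_j\sqrt{u_j})^2\le\sum_ju_j/s_j$, so $S\le K$. Since $u_j/s_j\le\max_it_{ij}$ and $L$ is multiplicative, $K_\infty\le L$. The uniform input gives $S\ge L^2/N$. Finally, the derivative of $\sum_j\sqrt{u_j}$ at $\bpi^*$ towards the $i$th point mass is $\frac12\sum_j(t_{ij}^2-u_j)/\sqrt{u_j}$. It is nonpositive, which is~\eqref{eq:centre}.
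\end{proof}

\section{Main Results: Multiplicativity and Its Failure}
\label{sec:main}

\subsection{Certificate Lemma}

An inequality involving $T$ alone can control its product with every other channel.

\begin{lemma}[Certificate]
\label{lem:cert}
Let $T$ be positive. Suppose that finitely many positive vectors $c^{(l)}\in\mathbb R^N$ and weights $\nu_l\ge0$ satisfy
\begin{equation}
 \sum_j\frac{t_{ij}^2}{s_j(D)}
 \le\sum_l\nu_l\frac{c_i^{(l)}}{\ip{c^{(l)}}{D}}
 \label{eq:cert}
\end{equation}
for every $i$ and every probability vector $D$. Then $K(T\otimes T')\le(\sum_l\nu_l)K(T')$ for every $T'$.
\end{lemma}

\begin{proof}
By homogeneity, \eqref{eq:cert} holds for all nonzero $D\ge0$. Let $\Pi$ be an input to $T\otimes T'$, with rows $f_i=\Pi(i,\cdot)$. For an output $k$ of $T'$, set $D^k_i=s'_k(f_i)$ and $U^k_i=u'_k(f_i)$. Outputs with $D^k=0$ contribute nothing. Summing over the others,
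\begin{align*}
 F_{T\otimes T'}(\Pi)
 &=\sum_{k,i}U_i^k\sum_j\frac{t_{ij}^2}{s_j(D^k)}
 \le\sum_l\nu_l\sum_k\frac{\ip{c^{(l)}}{U^k}}{\ip{c^{(l)}}{D^k}}\\
 &=\sum_l\nu_l\,F_{T'}\Bigl(\sum_ic_i^{(l)}f_i\Bigr).
\end{align*}
Each value of $F_{T'}$ is at most $K(T')$.
\end{proof}

\subsection{Channels of Rank Two}

\begin{theorem}[Multiplicativity]
\label{thm:two}
If $T$ has rank at most two, then $K(T\otimes T')=K(T)K(T')$ for every channel $T'$. In particular, $K_\infty(T)=K(T)$.
\end{theorem}

\begin{proof}
Only the upper bound needs proof. In Steps 1--3, $T$ is positive and has two rows.

\textbf{Step 1 (Stationarity).}
On the simplex $F_T\ge1$, with equality at the two vertices. Hence there is a full-support maximiser $\bpi$. Define weights $q_j$ and probability vectors $r_j,a_j\in\mathbb R^2$ by
\[
 q_j=\frac{u_j}{s_j},\qquad
 r_{ij}=\frac{\pi_it_{ij}}{s_j},\qquad
 a_{ij}=\frac{\pi_it_{ij}^2}{u_j}.
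\]
Then $\sum_jq_j=K(T)$. By scale invariance the whole gradient of $F_T$ vanishes at $\bpi$, so
\begin{equation}
 0=\pi_i\,\partial_iF_T(\bpi)=\sum_jq_j(a_{ij}-r_{ij}).
 \label{eq:stat}
\end{equation}
With $g_i=D_i/\pi_i$, the left side of~\eqref{eq:cert} equals
\begin{equation}
 \frac1{\pi_i}\sum_jq_j\frac{a_{ij}}{\ip{r_j}{g}}.
 \label{eq:lhs}
\end{equation}

\textbf{Step 2 (Pairing the columns).}
The odds of $r_j$ and $a_j$ are those of $\bpi$ multiplied by $t_{1j}/t_{2j}$ and by its square, respectively. Let $\epsilon_j=a_{1j}-r_{1j}$. For each pair $(j,k)$ with $\epsilon_j>0>\epsilon_k$ we therefore have
\begin{equation}
 a_{1k}<r_{1k}<\pi_1<r_{1j}<a_{1j}.
 \label{eq:order}
\end{equation}
By~\eqref{eq:stat}, the sums $\sum_{\epsilon_j>0}q_j\epsilon_j$ and $\sum_{\epsilon_k<0}q_k|\epsilon_k|$ have a common value $E$. Within the pair $(j,k)$, assign the masses
\[
 m_j=q_jq_k|\epsilon_k|/E,\qquad m_k=q_jq_k\epsilon_j/E.
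\]
Summed over all pairs, a column $l$ with $\epsilon_l\ne0$ receives mass exactly $q_l$.

Since $m_j\epsilon_j+m_k\epsilon_k=0$, the pairs $(a_j,a_k)$ and $(r_j,r_k)$ have the same $m$-weighted mean $p$. These points lie on a line, so
\[
 r_l=\tau a_l+(1-\tau)p\quad(l=j,k),\qquad
 \tau=\frac{r_{1j}-r_{1k}}{a_{1j}-a_{1k}}.
\]
By~\eqref{eq:order}, $0<\tau<1$.

\textbf{Step 3 (The certificate).}
Convexity of $x\mapsto1/x$ gives
\begin{align*}
 \sum_{l=j,k}m_l\frac{a_{il}}{\ip{r_l}{g}}
 \le{}&\tau\sum_{l=j,k}m_l\frac{a_{il}}{\ip{a_l}{g}}\\
 &+(1-\tau)(m_j+m_k)\frac{p_i}{\ip{p}{g}}.
\end{align*}
After division by $\pi_i$, the right side has the form required in~\eqref{eq:cert}. Its vectors are $(a_{il}/\pi_i)_i$ and $(p_i/\pi_i)_i$, and its total weight is $m_j+m_k$. A column with $\epsilon_j=0$ has $r_j=a_j$, so its term in~\eqref{eq:lhs} already has that form, with weight $q_j$. Adding up, we obtain a certificate of total weight $K(T)$, and Lemma~\ref{lem:cert} applies.

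\textbf{Step 4 (Zeros and additional rows).}
For any two-row $T$, the channel $T_\varepsilon=[(1-\varepsilon)t_{ij}+\varepsilon/M]$ is positive, and $K(T_\varepsilon)\le K(T)$ by data processing. Lower semicontinuity gives
\[
 F_{T\otimes T'}(\Pi)\le\liminf_{\varepsilon\downarrow0}F_{T_\varepsilon\otimes T'}(\Pi)\le K(T)K(T').
\]
If $T$ has rank at most two, its rows lie on a segment. Thus $T=PT_0$, where $P$ is stochastic and $T_0$ consists of the two extreme rows. Then $K(T\otimes T')\le K(T_0\otimes T')=K(T_0)K(T')\le K(T)K(T')$.
\end{proof}

\begin{example}[BSC]
For $\mathrm{BSC}(p)$, $\chi^2=(1-2p)^2\pi_1\pi_2/(s_1s_2)\le(1-2p)^2$. Hence every distribution on $\{0,1\}^n$ satisfies $1+\chi^2(X^n;Y^n)\le(1+(1-2p)^2)^n$.
\end{example}

\subsection{A Symmetry Obstruction}

For positive $T$ and an input $\bpi$, define the $N\times N$ matrix $H$ by $H_{ik}\triangleq\sum_jt_{ij}t_{kj}^2/s_j^2$. With the cubic forms $\psi_{ik}(c)\triangleq c_ic_k(c_k-c_i)$,
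\begin{equation}
 H_{ik}-H_{ki}=\sum_j\psi_{ik}(t_j)/s_j^2 .
 \label{eq:skew}
\end{equation}

\begin{lemma}[Asymmetry gives a block gain]
\label{lem:skew}
If $H_{ik}\ne H_{ki}$ for some $i,k$ in the support of $\bpi$, then $K(T^{\otimes n})>F_T(\bpi)^n$ for some $n$.
\end{lemma}

\begin{proof}
Delete the rows outside the support. For real $h$, the coefficient of $\varepsilon^2$ in $F_T(\bpi+\varepsilon h)$ is
\begin{equation}
 \sum_j\frac{u_j\,s_j(h)^2}{s_j^3}-h^\top Hh\;\ge\;-h^\top Hh.
 \label{eq:second}
\end{equation}
The same formula applies to $(T^{\otimes n},\bpi^{\otimes n})$, whose matrix is $H^{\otimes n}$.

Take $z=e_i+\iota e_k$. The number
\[
 z^*Hz=H_{ii}+H_{kk}+\iota(H_{ik}-H_{ki})
\]
is not real, so $\RE[(z^*Hz)^n]<0$ for some $n$. Write $z^{\otimes n}=h_1+\iota h_2$ with $h_1,h_2$ real. Then
\[
 h_1^\top H^{\otimes n}h_1+h_2^\top H^{\otimes n}h_2=\RE[(z^*Hz)^n]<0.
\]
By~\eqref{eq:second}, the second derivative at $\bpi^{\otimes n}$ is positive in the direction $h_1$ or $h_2$. Hence $\bpi^{\otimes n}$ is not even a local maximiser.
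\end{proof}

Symmetry of $H$ imposes $\binom N2$ equations on the $N-1$ free parameters of $\bpi$. For $N\ge3$ these almost never have a solution.

\begin{lemma}[Symmetry is exceptional]
\label{lem:generic}
Let $N\ge3$ and $M\ge2$. For Lebesgue-almost every $N\times M$ channel, no full-support input makes $H$ symmetric.
\end{lemma}

\begin{proof}
\textbf{Case 1 ($M\le\binom N2$).}
By~\eqref{eq:skew}, it suffices to show that the $\binom N2\times M$ matrix $[\psi_{ik}(t_j)]$ has independent columns for almost every $T$. Its minors are polynomials, so one stochastic matrix with this property is enough.

Choose a connected simple graph with $M$ edges on a subset of the rows, and identify the columns with its edges. Let each row in the graph be a distribution whose support is its set of incident edges. The other rows are arbitrary. Every edge has an endpoint of degree at least two. A generic choice therefore has $t_{ij}\ne t_{kj}$ for every edge $j=\{i,k\}$. The $M\times M$ submatrix indexed by the edges is then diagonal and nonsingular.

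\textbf{Case 2 ($M>\binom N2$).}
Let $\Omega$ be the open set of positive channels for which no nonzero cubic form on $\mathbb R^N$ has zero gradient at every column. This condition is the injectivity of a linear map whose entries are polynomials in $T$.

The condition holds for any matrix whose columns include the $\binom N2+1$ vectors
\[
 e_i\quad(i\le N),\qquad e_i+e_k\quad(i<k\le N-1).
\]
Indeed, zero gradients at the first group exclude all monomials with a repeated variable. The $l$th partial derivative at $e_i+e_k$ is then the coefficient of $c_ic_kc_l$, and every triple contains two indices below $N$. It follows that the condition holds for almost every positive matrix. It is invariant under row scaling, so it holds for some channel. Hence $\Omega$ has full measure among channels.

We claim that $(T,\bpi)\mapsto(H_{ik}-H_{ki})_{i<k}$ is a submersion when $T\in\Omega$ and $\bpi$ has full support. If not, there is a nonzero form $P=\sum_{i<k}\lambda_{ik}\psi_{ik}$ such that $\sum_j\ell(t_j)$ is stationary in $T$ subject to the row sums, where $\ell(c)=P(c)/\ip{\bpi}{c}^2$. Lagrange multipliers give a vector $\mu$ with $\nabla\ell(t_j)=\mu$ for all $j$. Since $\ell$ is homogeneous of degree one, Euler's identity gives $\ell(t_j)=\ip{\mu}{t_j}$. Thus the cubic form
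\[
 P(c)-\ip{\mu}{c}\ip{\bpi}{c}^2
\]
has zero gradient at every column, and so vanishes identically. Its $c_i^3$ coefficient is $-\mu_i\pi_i^2$. Hence $\mu=0$ and $P=0$, a contradiction.

The pairs $(T,\bpi)$ with $T\in\Omega$ and $H$ symmetric therefore form a manifold, possibly empty, of dimension
\[
 \dim\Omega+(N-1)-\tbinom N2<\dim\Omega.
\]
Its projection to $\Omega$ has measure zero.
\end{proof}

\begin{theorem}[Generic failure]
\label{thm:three}
(a) Fix the alphabet sizes. Outside a set of channels of Lebesgue measure zero, $K_\infty(T)>K(T)$ whenever $F_T$ has a maximiser supported on at least three letters.

(b) Let $t_{ij}=(1+\delta_{j-i})/3$ for $i,j\in\mathbb Z_3$, where $\delta_0,\delta_1,\delta_2\in(-\frac14,\frac14)$ are distinct and sum to zero. For this channel and all sufficiently close $3\times3$ channels, every maximiser has full support and $K_\infty>K$.
\end{theorem}

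\begin{proof}
(a) We assume $M\ge2$, as usual for a channel. Apply Lemma~\ref{lem:generic} to each of the finitely many sets of at least three rows. Then apply Lemma~\ref{lem:skew} to the maximiser.

(b) The uniform input gives $\chi^2=w\triangleq\frac13\sum_l\delta_l^2$. Distinct rows satisfy $\sum_j(t_{ij}-t_{kj})^2=w$, and every input has $s_j>1/4$. An input supported on $\{i,k\}$ therefore gives
\[
 \chi^2=\pi_i\pi_k\sum_j(t_{ij}-t_{kj})^2/s_j<w.
\]
So every maximiser has full support. Next,
\[
 (\psi_{01}+\psi_{12}+\psi_{20})(c)=(c_0-c_1)(c_1-c_2)(c_2-c_0).
\]
This takes the same nonzero value on all three columns, which are cyclic shifts of one another. By~\eqref{eq:skew}, $H$ is not symmetric, and Lemma~\ref{lem:skew} gives $K(T^{\otimes n})>K(T)^n$ for some $n$. Both strict inequalities persist near $T$ by continuity and compactness.
\end{proof}

\section{Graph Channels, Zero-Error Capacity, and Hardness}
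\label{sec:graph}

Let $G^n$ be the $n$th strong power of a graph $G$, and let $\alpha$ denote the independence number. The Shannon capacity~\cite{Shannon} is $\Theta(G)=\lim_n\alpha(G^n)^{1/n}$. We write $B(y)$ for the closed neighbourhood of a vertex $y$.

\subsection{Embedding a Graph}

\begin{lemma}[Weighted Caro--Wei bound; see~\cite{MS}]
\label{lem:cw}
For nonnegative vertex weights $p$,
$\sum_yp(y)/p(B(y))\le\alpha(G)$.
\end{lemma}

\begin{proof}
Give each vertex of positive weight an independent exponential clock of rate $p(y)$. The vertices that ring first in their closed neighbourhoods form an independent set. The sum is its expected size.
\end{proof}

\begin{definition}[Graph channel]
Let $G$ have $v$ vertices, let $\lambda\ge1$ be an integer, and put $m=\lambda v$. The inputs are the pairs $(x,a)$ of a vertex and a label $a\in\{1,\dots,m\}$. The outputs are these pairs and one further symbol $*$. Set $T_{G,\lambda}=W/v$, where
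\[
 w_{(x,a),(y,b)}=
 \begin{cases}
 1,&(x,a)=(y,b),\\
 1/m,&x\text{ adjacent to }y,\\
 0,&\text{otherwise},
 \end{cases}
\]
and $w_{(x,a),*}=v-1-\deg x$.
\end{definition}

The labels make the entries between neighbours small. Collectively these entries still matter in $s_j$, but their squares contribute little to $u_j$.

\begin{theorem}[Graph embedding]
\label{thm:graph}
For all $G$, $\lambda$, and $n$,
\[
 \lambda^n\alpha(G^n)\le K(T_{G,\lambda}^{\otimes n})\le(\lambda+2)^n\alpha(G^n).
\]
Hence $\lambda\Theta(G)\le K_\infty(T_{G,\lambda})\le(\lambda+2)\Theta(G)$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Lower bound).}
Take the uniform input on all labelled words $(\mathbf x,\mathbf a)$ with $\mathbf x$ in a maximum independent set of $G^n$. Each of these $m^n\alpha(G^n)$ words is also an output. Among the rows in use, its column has exactly one nonzero entry, namely $v^{-n}$. Each such column contributes $v^{-n}$ to $F$.

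\textbf{Step 2 (Random labels).}
We show that every nonnegative function $f$ on labelled words of length $k$ satisfies
\begin{equation}
 \sum_{\mathbf y,\mathbf b}\frac{f(\mathbf y,\mathbf b)}{(fW^{\otimes k})(\mathbf y,\mathbf b)}\le m^k\alpha(G^k).
 \label{eq:diag}
\end{equation}
Choose independent uniform labels $\ell_l(x)$, one for each coordinate $l$ and vertex $x$. Put $\ell(\mathbf x)=(\ell_l(x_l))_l$ and $p(\mathbf x)=f(\mathbf x,\ell(\mathbf x))$.

Condition on $\ell(\mathbf y)=\mathbf b$. The label $\ell(\mathbf x)$ then agrees with $\mathbf b$ where $x_l=y_l$, and its other coordinates are independent and uniform. By the definition of $W$,
\[
 \EX[\,p(B(\mathbf y))\mid\ell(\mathbf y)=\mathbf b\,]=(fW^{\otimes k})(\mathbf y,\mathbf b).
\]
Under this conditioning $p(\mathbf y)=f(\mathbf y,\mathbf b)$ is constant. Jensen's inequality thus bounds the $(\mathbf y,\mathbf b)$ term of~\eqref{eq:diag} by the conditional expectation of $p(\mathbf y)/p(B(\mathbf y))$. The whole sum is at most $m^k\,\EX\sum_{\mathbf y}p(\mathbf y)/p(B(\mathbf y))$. Lemma~\ref{lem:cw}, applied to $G^k$, proves~\eqref{eq:diag}.

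\textbf{Step 3 (Expansion).}
Set $c_*=v$, and $c_j=1/m$ for all other outputs. Then $\sum_jc_j=2v$ and
\[
 w_{ij}^2\le\mathbf 1\{i=j\}+c_jw_{ij}.
\]
Insert this bound in every coordinate of the numerators of $F_{W^{\otimes n}}(\Pi)$, and expand the product. Consider the term that takes the indicator on a set $J$ of $k$ coordinates. Fix the outputs $j_l$ for $l\notin J$, and put
\[
 f(i_J)=\sum_{i_{J^c}}\Pi(i)\prod_{l\notin J}w_{i_lj_l}.
\]
The denominator at the output $j$ is $(fW^{\otimes k})(j_J)$. The sum over $j_J$ is therefore $\prod_{l\notin J}c_{j_l}$ times the left side of~\eqref{eq:diag}. Summing over the remaining outputs and over $J$, with $\alpha(G^0)=1$,
\begin{align*}
 F_{W^{\otimes n}}(\Pi)&\le\sum_{k=0}^n\binom nk(2v)^{n-k}m^k\alpha(G^k)\\
 &\le(m+2v)^n\alpha(G^n).
\end{align*}
Division by $v^n$ completes the proof.
\end{proof}

\begin{example}[Pentagon]
The five-cycle has $\alpha(G)=2$ and $\alpha(G^2)=5$. With $\lambda=17$ we get $K(T)^2\le1444<1445\le K(T\otimes T)$. Thus two uses can suffice for a gain.
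\end{example}

\subsection{Consequences for Computation}

\begin{corollary}[Approximation threshold]
For channels with $N$ inputs and rational entries, $K$ can be approximated within a factor $N^{1/2}$ in polynomial time. For each fixed $\varepsilon\in(0,1/2)$, approximation within $N^{1/2-\varepsilon}$ is NP-hard.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:sandwich} gives $K\le L\le\sqrt N K$. For $T_{G,1}$ we have $N=v^2$ and $\alpha(G)\le K\le3\alpha(G)$. An $N^{1/2-\varepsilon}$-approximation of $K$ would therefore approximate $\alpha(G)$ within $3v^{1-2\varepsilon}$. Approximating $\alpha(G)$ within $v^{1-\varepsilon}$ is NP-hard~\cite{Zuckerman}.
\end{proof}

\begin{corollary}[No fixed blocklength suffices]
For each fixed $n$, the ratio $K_\infty(T)/K(T^{\otimes n})^{1/n}$ is unbounded over channels $T$.
\end{corollary}

\begin{proof}
For $T_{G,1}$ the ratio is at least $\Theta(G)/(3\alpha(G^n)^{1/n})$. Alon and Lubetzky~\cite{AL} show that this is unbounded over graphs for each fixed $n$.
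\end{proof}

\section{Certified Block Bounds for Very Noisy Channels}
\label{sec:cert}

Theorem~\ref{thm:three}(b) shows that multiplicativity fails in $\mathcal T(\eta)$ for every $\eta>0$. We now bound the size of the failure.

\subsection{Certified Intervals}

\begin{theorem}[Arithmetic block bound]
\label{thm:block}
Let $\sigma$ be a positive distribution on the outputs such that $\rho_{ij}\triangleq t_{ij}/\sigma_j-1>-1/2$ for all $i,j$. Define
\[
 \kappa(\sigma)\triangleq\max_i\sum_j\sigma_j
 \Bigl(\rho_{ij}^2+\frac{\rho_{ij}^4}{4(1+2\rho_{ij})}\Bigr).
\]
Then $K(T\otimes T')\le(1+\kappa(\sigma))K(T')$ for every $T'$.

If $T\in\mathcal T(\eta)$ with $\eta<1/3$, the distribution $\sigma$ of Proposition~\ref{prop:sandwich} satisfies the hypothesis, and
\begin{align}
 S-1&\le K-1\le K_\infty-1\le\kappa(\sigma)\notag\\
 &\le\Bigl(1+\frac{\eta^2}{1-3\eta}\Bigr)(S-1).
 \label{eq:interval}
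\end{align}
\end{theorem}

\begin{proof}
\textbf{Step 1 (A scalar inequality).}
For $x,d>-1/2$, direct expansion gives
\begin{align*}
 \frac{(1+x)^2}{1+d}={}&\frac12\cdot\frac{1+2x}{1+2d}+\frac12+x+x^2\\
 &-\frac{dx^2}{1+d}-\frac{d^2(1+2x)}{(1+d)(1+2d)}.
\end{align*}
The second line is nonpositive if $d\ge0$. If $d<0$, put $y=-d/(1+d)$. Since $0<1+2d\le1+d$, the second line is at most
\[
 yx^2-y^2(1+2x)\le\frac{x^4}{4(1+2x)}.
\]

\textbf{Step 2 (The certificate).}
For a probability vector $D$, take $x=\rho_{ij}$ and $d=d_j\triangleq\sum_kD_k\rho_{kj}$. Multiply by $\sigma_j$ and sum over $j$. Because $\sum_j\sigma_j\rho_{ij}=0$,
\[
 \sum_j\frac{t_{ij}^2}{s_j(D)}
 \le\sum_j\frac{\sigma_j}2\,\frac{1+2\rho_{ij}}{1+2d_j}+\frac12+\kappa(\sigma).
\]
This is~\eqref{eq:cert}, with weight $\sigma_j/2$ on the vector $(1+2\rho_{ij})_i$ and weight $\frac12+\kappa(\sigma)$ on the all-ones vector. Lemma~\ref{lem:cert} gives the first assertion. Induction on $n$ gives $K_\infty\le1+\kappa(\sigma)$.

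\textbf{Step 3 (Choice of $\sigma$).}
Let $s$ be the marginal in the definition of $\mathcal T(\eta)$. Both $t_{ij}$ and $\sqrt{u_j(\bpi^*)}$ lie in $[(1-\eta)s_j,(1+\eta)s_j]$. Also, by Cauchy--Schwarz,
\[
 1\le S\le\sum_i\pi_i^*\sum_jt_{ij}^2/s_j\le1+\eta^2.
\]
Since $1+\rho_{ij}=t_{ij}\sqrt{S/u_j(\bpi^*)}$, it follows that
\[
 \frac{1-\eta}{1+\eta}\le1+\rho_{ij}\le\frac{(1+\eta)(1+\eta^2/2)}{1-\eta}.
\]
For $\eta<1/3$ this implies
\[
 -\frac12<-\frac{2\eta}{1+\eta}\le\rho_{ij}\le\frac{2\eta(1+\eta/3)}{1-\eta}.
\]
Consider the ratio $\rho_{ij}^2/[4(1+2\rho_{ij})]$. If $\rho_{ij}\le0$, it is at most $\eta^2/[(1+\eta)(1-3\eta)]$. If $\rho_{ij}\ge0$, it is at most $\eta^2(1+\eta)/(1-\eta)^2$. Both bounds are at most $\eta^2/(1-3\eta)$. Finally, \eqref{eq:centre} says that $\sum_j\sigma_j\rho_{ij}^2\le S-1$. This proves~\eqref{eq:interval}.
\end{proof}

\begin{example}[Ternary additive noise]
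Take noise probabilities $(0.30,0.33,0.37)$ on $\mathbb Z_3$. The uniform input, Theorem~\ref{thm:three}(b), and Theorem~\ref{thm:block} with uniform $\sigma$ give
\[
 1.007400\le K<K_\infty\le1.007421.
\]
\end{example}

\begin{corollary}[Block form of the ratio $1/2$]
As $\eta\to0$,
\[
 C(T)/\log K_\infty(T)=\tfrac12+O(\eta),
\]
uniformly over all alphabets and all $T\in\mathcal T(\eta)$ with $C(T)>0$.
\end{corollary}

\begin{proof}
Under every single-letter input, the relative deviations are at most $2\eta/(1-\eta)$. Thus $K-1=O(\eta^2)$, and~\eqref{eq:tnb} gives $C=(\frac12+O(\eta))(K-1)$. By~\eqref{eq:interval}, $\log K_\infty=(1+O(\eta^2))(K-1)$.
\end{proof}

\subsection{Tightness of the Order}

\begin{proposition}[The order $\eta^2$ is attained]
There are a $3\times3$ channel $T'$ and a constant $c>0$ such that, for all sufficiently small $\eta$, some $6\times6$ channel $T\in\mathcal T(\eta)$ has $K(T)>1$ and
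\[
 \frac{K(T\otimes T')}{K(T')}-1\ge(1+c\eta^2)(K(T)-1).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1 (The channels).}
Let $T'$ be a circulant channel from Theorem~\ref{thm:three}(b), with maximiser $\bpi'$. Its matrix $H'$ is not symmetric. By scaling and, if necessary, conjugating, choose $z\in\mathbb C^3$ with $|z_k|\le\pi'_k$ and $z^*H'z=x+\iota y$, where $x$ is real and $y>0$. Fix $\gamma>0$ so small that
\[
 c_0\triangleq\frac{\gamma y}{6\sqrt3}-\frac{\gamma^2x}{3}>0,
\]
and put $b=\gamma\eta^2$.

The inputs $(\theta,a)$ and outputs $(\phi,\xi)$ of $T$ range over $\mathbb Z_3\times\{\pm1\}$. Its entries are $(1+\delta)/6$, where
\[
 \delta=\begin{cases}\eta a\xi,&\phi=\theta,\\ \pm b,&\phi=\theta\pm1.\end{cases}
\]
This matrix is doubly stochastic and lies in $\mathcal T(\eta)$ for small $\eta$.

\textbf{Step 2 (One use).}
Fix an input, and let $p$ be its $\theta$-marginal. Let $d$ and $e$ be the input averages of $\delta$ and $\delta^2$, viewed as functions of the output. With $\EX$ the uniform average over outputs,
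\[
 F_T=\EX\frac{1+2d+e}{1+d}
 =\EX\Bigl[1+d+e-ed-\frac{(1-e)d^2}{1+d}\Bigr].
\]
Here $\EX d=0$ and $\EX e=\kappa_0\triangleq(\eta^2+2b^2)/3$. Moreover, $e=b^2+(\eta^2-b^2)p_\phi$, while the average of $d$ over $\xi$ is $b(p_{\phi-1}-p_{\phi+1})$. Hence $\EX[ed]=0$. Thus $F_T\le1+\kappa_0$, with equality for the uniform input, and $K(T)=1+\kappa_0$.

\textbf{Step 3 (A dependent input).}
Let $\omega=(-1+\iota\sqrt3)/2$, and take
\[
 \Pi(\theta,a,k)=\tfrac16\bigl(\pi'_k+\RE(\omega^\theta z_k)\bigr)\ge0.
\]
Summing over the inputs gives
\[
 F_{T\otimes T'}(\Pi)=\frac13\sum_{\phi,j}
 \frac{(1+\kappa_0)u'_j+\RE(\zeta_2\omega^\phi u'_j(z))}
      {s'_j+\RE(\zeta_1\omega^\phi s'_j(z))},
\]
where $\zeta_1=-\iota b/\sqrt3$ and $\zeta_2=2\zeta_1+(\eta^2-b^2)/3$. Both are $O(\eta^2)$.

Expand to second order in $(\zeta_1,\zeta_2)$. The linear terms vanish when summed over $\phi$, and the term quadratic in $\zeta_1$ is nonnegative. For the cross term, use $\frac13\sum_\phi\RE(A\omega^\phi)\RE(B\omega^\phi)=\frac12\RE(\bar AB)$. We obtain
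\begin{align*}
 F_{T\otimes T'}(\Pi)
 &\ge K(T)K(T')-\tfrac12\RE(\bar\zeta_1\zeta_2\,z^*H'z)-O(\eta^6)\\
 &\ge K(T)K(T')+c_0\eta^4-O(\eta^6),
\end{align*}
since $\bar\zeta_1\zeta_2=\frac23b^2+\iota b(\eta^2-b^2)/(3\sqrt3)$. As $K(T)-1\sim\eta^2/3$, the claim holds with $c=c_0/K(T')$.
\end{proof}

\section{Conclusion}

Independent inputs are optimal for chi-squared information on channels of rank at most two. They are almost never optimal over long blocks once an optimal single-letter input uses three letters. On general channels the block optimisation contains the Shannon capacity of graphs. On $\mathcal T(\eta)$ with $\eta<1/3$, a concave program determines $K_\infty-1$ to relative accuracy $\eta^2/(1-3\eta)$, and the ratio $1/2$ of~\cite{TNB} survives optimisation over block inputs as $\eta\to0$.

Two questions are left open. Our tightness example pairs a very noisy channel with a fixed one, so the worst-case order of $(K_\infty-K)/(K-1)$ on $\mathcal T(\eta)$ may be smaller than $\eta^2$. We also do not know the exact value of $K_\infty$ for any channel in Theorem~\ref{thm:three}(b).

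\end{document}
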